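\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Computing the Stabilizing Solution of Time-Varying Stochastic Game-Theoretic Riccati Differential Equations\\ from a Single Definite Equation}
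\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang's dual-layer algorithm approximates the stabilizing solution of a periodic stochastic game-theoretic Riccati differential equation through an infinite sequence of definite Riccati equations. Its convergence theorem has sign, one-player stabilizability and detectability hypotheses, and gives no rate. For bounded continuous coefficients, periodic or not, we show that one definite equation of twice the order characterizes the existence of a bounded stabilizing solution and determines it exactly. We then give an iteration that solves one linear Lyapunov differential equation per step, needs no initial guess, and converges uniformly whenever that solution exists. With exact Lyapunov solves and a restart rule, accuracy $\varepsilon$ takes $O(\min\{n,\log\kappa\}\log\kappa+\log\log(1/\varepsilon))$ steps. Here $n$ is the state dimension, $\kappa$ is a condition number, and the implied constant is absolute. On a scalar family, the dual-layer algorithm needs a number of steps at least proportional to $\kappa$.

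\medskip
\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Kleinman Iteration; Iteration Complexity
\end{abstract}

\section{Introduction}

The subject of this paper is the Stochastic Game-Theoretic Riccati Differential Equation (SGTRDE)
\begin{equation}\label{eq:sgtrde}
\dot X+A_0^\top X+XA_0+\sum_{k=1}^rA_k^\top XA_k+M-S_X^\top R_X^{-1}S_X=0,\qquad t\ge0,
\end{equation}
for a symmetric $n\times n$ matrix function $X$, where
\[
S_X=B_0^\top X+\sum_{k=1}^rB_k^\top XA_k+L^\top,\qquad R_X=R+\sum_{k=1}^rB_k^\top XB_k .
\]
The coefficients $A_k(t)\in\R^{n\times n}$, $B_k(t),L(t)\in\R^{n\times m}$, $M(t)=M(t)^\top\in\R^{n\times n}$ and $R(t)=R(t)^\top\in\R^{m\times m}$ are assumed throughout to be bounded and continuous in $t$. The main case of interest is that they have a common period $\theta$.

In a zero-sum linear-quadratic stochastic differential game, one looks for a solution such that
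\begin{equation}\label{eq:sign}
R_X(t)\ \text{has the inertia of}\ \diag(-I_{m_1},I_{m_2}),\qquad m_1+m_2=m,
\end{equation}
and the associated feedback stabilizes the state in mean square \cite{DAM20,SY20}. The quadratic term of \eqref{eq:sgtrde} is then indefinite. This destroys the monotonicity on which Kleinman's method \cite{Kle68} and its stochastic versions \cite{Damm04,DMS13} depend.

Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR08} replaced the deterministic algebraic equation by a sequence of definite equations, and proved global convergence with a local quadratic rate. Stochastic versions were obtained in \cite{FA10,DI11}, and a periodic $H_\infty$ version in \cite{Dra15}. Approximations by deterministic equations are studied in \cite{DA17,AD23}. The closest work to ours is that of Wang \cite{Wang25}, who treats the general periodic game equation by a dual-layer iteration of the first kind. Theorem 3.11 of \cite{Wang25} asserts convergence to the periodic stabilizing solution, without a rate, under three hypotheses:
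\begin{itemize}
\item[(W1)] the minimizer's block $R_{22}$ of $R$ is positive definite;
\item[(W2)] some feedback of the minimizer stabilizes the system and gives the maximizer's Riccati equation a stabilizing solution with a negative definite control weight;
\item[(W3)] $M-LR^{-1}L^\top$ is positive semidefinite and satisfies a stochastic detectability condition.
\end{itemize}
Algebraic and mean-field counterparts appear in \cite{Wang25b,Wang26}. For time-invariant $N$-player games, \cite{HTGVH26} analyses the local convergence of a stability-preserving policy iteration.

We improve the result of \cite{Wang25} in three respects, by means of a different algorithm.
\begin{enumerate}
\item \emph{One definite equation suffices.} Equation \eqref{eq:sgtrde} has a bounded stabilizing solution $\tilde X$ if and only if an explicit definite Riccati equation of order $2n$ has a bounded stabilizing solution $\tilde P$ with a uniformly positive lower right block. In that case $\tilde X=-\tilde P_{22}^{-1}\tilde P_{21}$ (Theorem \ref{thm:reduction}).
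\item \emph{Existence is the only hypothesis.} Our iteration starts from a fixed matrix and converges uniformly whenever $\tilde X$ exists (Theorem \ref{thm:main}). It needs none of (W1)--(W3), and neither \eqref{eq:sign} nor periodicity.
\item \emph{The total number of steps is bounded.} When $\tilde X$ exists, a restarted form of the iteration reaches accuracy $\varepsilon$ after
\[
O\bigl(\min\{n,\log\kappa\}\log\kappa+\log\log(1/\varepsilon)\bigr)
\]
linear Lyapunov equations (Corollary \ref{cor:count}). The condition number $\kappa$ is defined in \eqref{eq:kappa}, and the implied constant is independent of $n$, $m$, $r$ and $\theta$.
\end{enumerate}
The price is that the order of the equations doubles. We count exact Lyapunov solves, and do not analyse their cost, discretization or rounding errors.

Several ideas come from earlier work. Ma and Yong \cite{MY95} studied forward-backward equations through the zero set of the value function of a control problem. In the deterministic time-invariant case, our reduction is close to the classical description of a stable subspace as the kernel of the stabilizing solution of an algebraic Bernoulli equation; see \cite{BBQ07} for that equation. The schedule of our iteration follows short-step path-following methods \cite{NN94}. Half of Lemma \ref{lem:embed} adapts the Bellman function with a parameter used by Culiuc and Treil \cite{CT15}, who credit the idea to Nazarov.

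Section \ref{sec:prelim} gives the definitions, the algorithm and the auxiliary control problems. Section \ref{sec:main} proves the reduction, the estimates for definite equations and the convergence theorem. Section \ref{sec:ex} compares the two algorithms on examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean or spectral norm, $\|G\|_\infty=\sup_{t\ge0}|G(t)|$, and $|z|_G^2=z^\top Gz$. The symbol $\col$ stacks blocks vertically. An unmarked sum $\sum_k$ runs over $k=1,\dots,r$.
\item Inequalities between matrix functions hold for all $t\ge0$. We write $G\gg0$ if $G\succeq cI$ for some $c>0$. The $n\times n$ blocks of a $2n\times2n$ matrix $P$ are $P_{ij}$.
\item $(w_1,\dots,w_r)$ is a standard Brownian motion, and all processes are progressively measurable for its augmented filtration. For processes on $[t,\infty)$ we set $\langle z,z'\rangle_G=\E\int_t^\infty z^\top Gz'\,ds$, $\|z\|_G^2=\langle z,z\rangle_G$ and $\|z\|=\|z\|_I$. Initial states are deterministic.
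\end{itemize}

\subsection{The Game and the Stabilizing Solution of Its Riccati Equation}

Equation \eqref{eq:sgtrde} belongs to the system and payoff
\[
dx=(A_0x+B_0u)\,dt+\sum_k(A_kx+B_ku)\,dw_k,\qquad \E\int_0^\infty\bigl(x^\top Mx+2x^\top Lu+u^\top Ru\bigr)dt .
\]
The maximizer chooses the first $m_1$ components of $u$, and the minimizer chooses the others. Our proofs do not use this partition.

Let $N_0,\dots,N_r$ be bounded continuous square matrix functions. The system $(N_0,\dots,N_r)$ is \emph{stable} if there are $c,\gamma>0$ such that the solutions of
\[
dz=N_0z\,ds+\sum_kN_kz\,dw_k,\qquad z(t)=z_0,
\]
satisfy $\E|z(s)|^2\le ce^{-\gamma(s-t)}|z_0|^2$ for all $s\ge t\ge0$. Its \emph{energy constant} is the least $\nu\le\infty$ with $\|z\|^2\le\nu|z_0|^2$ for all $(t,z_0)$. We use two standard facts \cite[Chapters 2 and 3]{DMS13}.
\begin{itemize}
\item The system is stable if and only if $\nu<\infty$.
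\item If it is stable and $G$ is bounded, continuous and symmetric, then
$\dot Y+N_0^\top Y+YN_0+\sum_kN_k^\top YN_k+G=0$
has exactly one bounded solution. It is given by $z_0^\top Y(t)z_0=\langle z,z\rangle_G$, and it is $\theta$-periodic if the data are.
\end{itemize}
Suppose that square-integrable terms $b_0,\dots,b_r$ are added to the drift and diffusions of a stable system. Put $b=\col(b_0,\dots,b_r)$ and $a=\|\col(N_1,\dots,N_r)\|_\infty$, and let $Y$ correspond to $G=I$. The drift of $z^\top Yz$ is at most $-|z|^2+2\nu(1+a)|z||b|+\nu|b|^2$. Hence
\begin{equation}\label{eq:input}
\|z\|^2\le2\nu|z_0|^2+\bigl(2\nu+4\nu^2(1+a)^2\bigr)\|b\|^2 .
\end{equation}

\begin{definition}
A $C^1$ solution $X$ of \eqref{eq:sgtrde} is \emph{stabilizing} if $X$ and $R_X^{-1}$ are bounded and the system $(A_0+B_0F_X,\dots,A_r+B_rF_X)$ is stable, where $F_X=-R_X^{-1}S_X$.
\end{definition}

For periodic data and solutions this agrees with the definition in \cite{Wang25}. We measure the size of the data by
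\[
\beta=1+\bigl\|\col\bigl([A_0\ B_0],\dots,[A_r\ B_r]\bigr)\bigr\|_\infty+\left\|\begin{pmatrix}M&L\\L^\top&R\end{pmatrix}\right\|_\infty .
\]
If $\tilde X$ is a stabilizing solution whose closed loop has energy constant $\tilde\nu$, its \emph{condition number} is
\begin{equation}\label{eq:kappa}
\kappa=\max\bigl\{2,\ \beta,\ \|\tilde X\|_\infty,\ \|R_{\tilde X}^{-1}\|_\infty,\ \tilde\nu\bigr\}.
\end{equation}
We write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute constant $c$.

\subsection{Algorithm Design}\label{sec:alg}

The optimality system of the game consists of the state equation, an adjoint equation for a process $p$, and a stationarity condition. We let $y=\col(x,p)\in\R^{2n}$ be an arbitrary It\^o process,
\begin{equation}\label{eq:free}
dy=v_0\,dt+\sum_kv_k\,dw_k,\qquad v_k=\col(\xi_k,\pi_k)\in\R^n\times\R^n,
\end{equation}
and penalize its failure to satisfy that system. The new control is $v=\col(v_0,\dots,v_r,u)\in\R^d$, where $d=2n(r+1)+m$. Let $E_k$ be the matrix with $E_kv=v_k$, and write $\by=\col(y,v)$. The residuals are
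\begin{equation}\label{eq:res}
\begin{aligned}
f_1&=\pi_0+A_0^\top p+\textstyle\sum_kA_k^\top\pi_k+Mx+Lu,\\
f_2&=B_0^\top p+\textstyle\sum_kB_k^\top\pi_k+L^\top x+Ru,\\
g_k&=\xi_k-A_kx-B_ku\qquad(k=0,\dots,r).
\end{aligned}
\end{equation}
Define $\rho$ and the matrix $\mathcal C(t)$ by $\rho=\beta^{-1}\col(f_1,f_2,g_0,\dots,g_r)=\mathcal C\by$. The choice of $\beta$ gives $|\mathcal C|\le1$. For $0\le\eta\le1$ set
\[
\cQ_\eta=(1-\eta)\,\mathcal C^\top\mathcal C+\eta I=\begin{pmatrix}\cQ_\eta^{yy}&\cQ_\eta^{yv}\\ \cQ_\eta^{vy}&\cQ_\eta^{vv}\end{pmatrix}.
\]
This weight is nondecreasing in $\eta$, and $\eta I\preceq\cQ_\eta\preceq I$. For a symmetric $2n\times2n$ matrix $P$ set
\[
\cR_\eta(P)=\cQ_\eta^{vv}+\sum_kE_k^\top PE_k,\qquad \cS_\eta(P)=\cQ_\eta^{vy}+E_0^\top P,\qquad \cK_\eta(P)=-\cR_\eta(P)^{-1}\cS_\eta(P).
\]

A \emph{gain} is a bounded continuous $d\times2n$ matrix function $K$. It is \emph{stabilizing} if $(E_0K,\dots,E_rK)$ is stable. In that case $\cP_\eta(K)$ denotes the bounded solution of the Lyapunov equation
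\begin{equation}\label{eq:lyap}
\dot P+\cL_KP+\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}\!\cQ_\eta\begin{pmatrix}I\\K\end{pmatrix}=0,
\end{equation}
where $\cL_KP=(E_0K)^\top P+PE_0K+\sum_k(E_kK)^\top PE_kK$. For periodic data, \eqref{eq:lyap} is a linear boundary value problem on one period.

The algorithm has one integer parameter $\ell\ge7$.
\begin{enumerate}
\item Set $\Lambda=\min\{4n,2\ell\}$, $\tau=1/(20\Lambda)$, $H=20\Lambda\ell$ and
\[
\eta_h=\max\{(1-\tau)^h,2^{-\ell}\}\quad(0\le h<H),\qquad \eta_h=0\quad(h\ge H).
\]
\item Start from $K^{(0)}=-E_0^\top$. For $h=0,1,2,\dots$ compute
\begin{equation}\label{eq:alg}
P^{(h)}=\cP_{\eta_h}(K^{(h)}),\qquad K^{(h+1)}=\cK_{\eta_h}(P^{(h)}),
\end{equation}
and let $X^{(h)}$ be the symmetric part of $-(P^{(h)}_{22})^{-1}P^{(h)}_{21}$.
\end{enumerate}
The closed loop of $K^{(0)}$ is $dy=-y\,dt$. Thus $K^{(0)}$ is stabilizing for all data, and $P^{(0)}=I$.

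\subsection{A Class of Auxiliary Problems}

Step $h$ of \eqref{eq:alg} is a Kleinman step for the definite Riccati equation
\begin{equation}\label{eq:def}
\dot P+\cQ_\eta^{yy}-\cS_\eta(P)^\top\cR_\eta(P)^{-1}\cS_\eta(P)=0,\qquad \cR_\eta(P)\gg0,
\end{equation}
with $\eta=\eta_h$. A solution of \eqref{eq:def} is \emph{stabilizing} if it is bounded and $\cK_\eta(P)$ is stabilizing.

A \emph{trajectory from} $(t,y_0)$ is a process $\by=\col(y,v)$ on $[t,\infty)$ satisfying \eqref{eq:free}, $y(t)=y_0$ and $\|\by\|<\infty$. The auxiliary problem is to minimize $\|\by\|_{\cQ_\eta}^2$ over such trajectories. For a symmetric $C^1$ matrix function $Z$, define the quadratic form
\[
\cI[Z](y,v)=y^\top\dot Zy+2y^\top Zv_0+\sum_kv_k^\top Zv_k ,
\]
which is the drift of $y^\top Zy$. Every trajectory has $\liminf_{s\to\infty}\E|y(s)|^2=0$. So if $Z$ and $\dot Z$ are bounded, It\^o's formula gives
\begin{equation}\label{eq:ito}
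\E\int_t^\infty\cI[Z](y,v)\,ds=-y_0^\top Z(t)y_0 .
\end{equation}

The restriction of $\cI[P](y,v)+|\by|^2_{\cQ_\eta}$ to $y=0$ has matrix $\cR_\eta(P)$. When $\cR_\eta(P)\gg0$, equation \eqref{eq:def} says that the minimum of this form over $v$ is zero, that is,
\begin{equation}\label{eq:square}
\cI[P](y,v)+|\by|^2_{\cQ_\eta}=|v-Ky|^2_{\cR},\qquad K=\cK_\eta(P),\quad\cR=\cR_\eta(P).
\end{equation}
For a stabilizing solution and any trajectory, it follows that
\begin{equation}\label{eq:value}
\|\by\|^2_{\cQ_\eta}=y_0^\top P(t)y_0+\|v-Ky\|^2_{\cR}.
\end{equation}
Hence a stabilizing solution is the value matrix of the auxiliary problem. It is therefore unique and positive semidefinite, and we denote it by $P_\eta$. It is nondecreasing in $\eta$, and direct substitution gives $P_1=I$.

\section{The Main Results}\label{sec:main}

\subsection{Reduction of the SGTRDE to a Single Definite Equation}

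We first express the residuals in coordinates adapted to the graph $p=Xx$.

\begin{proposition}\label{prop:coord}
Let $X$ be a symmetric $C^1$ matrix function, and put
\[
e=p-Xx,\qquad e_0=\pi_0-X\xi_0-\dot Xx,\qquad e_k=\pi_k-X\xi_k\quad(k\ge1).
\]
Then $de=e_0\,dt+\sum_ke_k\,dw_k$ along \eqref{eq:free}. With $M_X=\dot X+A_0^\top X+XA_0+\sum_kA_k^\top XA_k+M$,
\begin{align}
f_1&=e_0+Xg_0+A_0^\top e+\textstyle\sum_kA_k^\top(e_k+Xg_k)+M_Xx+S_X^\top u,\label{eq:f1}\\
f_2&=B_0^\top e+\textstyle\sum_kB_k^\top(e_k+Xg_k)+S_Xx+R_Xu.\label{eq:f2}
\end{align}
\end{proposition}

\begin{proof}
The first claim is the product rule. For the identities, substitute $p=e+Xx$, $\pi_0=e_0+X\xi_0+\dot Xx$ and $\pi_k=e_k+X\xi_k$ in \eqref{eq:res}, and then use $\xi_k=A_kx+B_ku+g_k$.
\end{proof}

\begin{theorem}\label{thm:reduction}
For bounded continuous coefficients, the following are equivalent.
\begin{itemize}
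\item[(a)] The SGTRDE \eqref{eq:sgtrde} has a stabilizing solution $\tilde X$.
\item[(b)] Equation \eqref{eq:def} with $\eta=0$ has a stabilizing solution $\tilde P$, and $\tilde P_{22}\gg0$.
\end{itemize}
When they hold, $\tilde X=-\tilde P_{22}^{-1}\tilde P_{21}$; in particular, $\tilde X$ is unique. Moreover, with $\tilde K=\cK_0(\tilde P)$ and $\tilde\cR=\cR_0(\tilde P)$,
\begin{equation}\label{eq:bounds}
\|\tilde P_{22}^{-1}\|_\infty\lesssim1,\qquad\|\tilde\cR^{-1}\|_\infty\lesssim1,\qquad\|\tilde K\|_\infty\lesssim1,
\end{equation}
and the closed loop of $\tilde K$ has energy constant $\lesssim1$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Write $X=\tilde X$, $F=F_X$ and $\bar A_k=A_k+B_kF$. We have $M_X+F^\top S_X=0$ and $S_X^\top+F^\top R_X=0$. So $x$ and $u$ cancel when we form $f_1+F^\top f_2$ from \eqref{eq:f1} and \eqref{eq:f2}. The result is
\begin{equation}\label{eq:edyn}
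e_0+\bar A_0^\top e+\sum_k\bar A_k^\top e_k=\Gamma^\top\rho,\qquad \Gamma=\beta\col(I,F,-X,-X\bar A_1,\dots,-X\bar A_r).
\end{equation}
Let $Y$ be the bounded solution of
\begin{equation}\label{eq:Y}
\dot Y+\bar A_0^\top Y+Y\bar A_0+\sum_k\bar A_k^\top Y\bar A_k+\Gamma^\top\Gamma=0 .
\end{equation}
By \eqref{eq:kappa}, the sup norms of $F$, $\col(\bar A_0,\dots,\bar A_r)$, $\Gamma$ and $Y$ are $\lesssim1$. Solutions of the system $(\bar A_0,\dots,\bar A_r)$ satisfy $\E|z(s)|^2\ge e^{-2\|\bar A_0\|_\infty(s-t)}|z_0|^2$. Since $\Gamma^\top\Gamma\succeq I$, we get $Y\gg0$ and $\|Y^{-1}\|_\infty\le2\|\bar A_0\|_\infty\lesssim1$.

Define $\tilde P=[-X\ \ I]^\top Y^{-1}[-X\ \ I]$ and $\lambda=Y^{-1}e$. Then $\tilde P_{22}=Y^{-1}$, $X=-\tilde P_{22}^{-1}\tilde P_{21}$, and
\[
\cI[\tilde P](y,v)=-\lambda^\top\dot Y\lambda+2\lambda^\top e_0+\sum_k|e_k|^2_{Y^{-1}} .
\]
Eliminating $\dot Y$ by \eqref{eq:Y} and $e_0$ by \eqref{eq:edyn} gives
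\begin{equation}\label{eq:sos}
\cI[\tilde P](y,v)+|\rho|^2=|\rho+\Gamma\lambda|^2+\sum_k|e_k-Y\bar A_k\lambda|^2_{Y^{-1}} .
\end{equation}

The linear map $(y,v)\mapsto(y,\rho,e_1,\dots,e_r)$ acts between spaces of equal dimension, and it has an inverse of norm $\lesssim1$. Indeed, \eqref{eq:f2} determines $u$ because $R_X$ is invertible. Then $g_k$ determines $\xi_k$, $e_k$ determines $\pi_k$ for $k\ge1$, and $f_1$ determines $\pi_0$. Setting $y=0$ in \eqref{eq:sos} now shows that $\tilde\cR\gg0$ and $\|\tilde\cR^{-1}\|_\infty\lesssim1$. For each $y$, the right side of \eqref{eq:sos} vanishes at exactly one $v$, which is given by
\[
\rho=-\Gamma\lambda,\qquad e_k=Y\bar A_k\lambda\quad(k\ge1).
\]
Thus $\tilde P$ solves \eqref{eq:def} with $\eta=0$, and $\|\tilde K\|_\infty\lesssim1$.

At this $v$, equations \eqref{eq:edyn} and \eqref{eq:Y} give $e_0=(\dot Y+Y\bar A_0)\lambda$. Along the closed loop of $\tilde K$ from $(t,y_0)$ we therefore have
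\[
d\lambda=\bar A_0\lambda\,ds+\sum_k\bar A_k\lambda\,dw_k,
\]
so $\|\lambda\|\lesssim|y_0|$. The process $x$ solves the same system with the added terms $b_k=B_k(u-Fx)+g_k$. By \eqref{eq:f2}, $|u-Fx|\lesssim|\lambda|$, and hence $|b|\lesssim|\lambda|$. Now \eqref{eq:input} gives $\|x\|\lesssim|y_0|$. Since $p=Xx+Y\lambda$, the closed loop of $\tilde K$ has energy constant $\lesssim1$. This proves (b) and all the bounds.

(b)$\Rightarrow$(a). Write $P=\tilde P$ and $K=\tilde K$. We first show that
\begin{equation}\label{eq:iso}
P\mathbb JP=0,\qquad\mathbb J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}.
\end{equation}
Let $v=Ky$, and put $\mu=\beta^2Py$, $\mu_0=\beta^2(\dot Py+Pv_0)$ and $\mu_k=\beta^2Pv_k$ for $k\ge1$. Polarizing \eqref{eq:square} against an arbitrary $(y',v')$ with residual $\rho'$ gives
\[
y'^\top\mu_0+v_0'^\top\mu+\sum_kv_k'^\top\mu_k+\beta^2\rho'^\top\rho=0 .
\]
Comparing the coefficients of $v_0'$, $v_k'$, $y'$ and $u'$, we obtain
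\begin{equation}\label{eq:stat}
\begin{gathered}
\mu=-\begin{pmatrix}g_0\\f_1\end{pmatrix},\qquad
\mu_k=-\begin{pmatrix}g_k\\A_kf_1+B_kf_2\end{pmatrix}\quad(k\ge1),\\
\mu_0=-\begin{pmatrix}Mf_1+Lf_2-\sum_{k=0}^rA_k^\top g_k\\A_0f_1+B_0f_2\end{pmatrix},\qquad
L^\top f_1+Rf_2=\sum_{k=0}^rB_k^\top g_k .
\end{gathered}
\end{equation}
Let $y$ follow the closed loop of $K$ from $(t,y_0)$. Then $d\mu=\mu_0\,ds+\sum_k\mu_k\,dw_k$. Hence the state $\mathbb J\mu$ with the control $\col(\mathbb J\mu_0,\dots,\mathbb J\mu_r,-f_2)$ is a trajectory from $(t,\beta^2\mathbb JP(t)y_0)$. Substituting \eqref{eq:stat} in \eqref{eq:res} shows that all its residuals vanish, so its cost is zero. By \eqref{eq:value} and $P\succeq0$, we get $P(t)\mathbb JP(t)y_0=0$. This is \eqref{eq:iso}.

By \eqref{eq:iso}, $\mathbb J$ maps the range of $P$ into its kernel, so $P$ has rank at most $n$. Since $P_{22}\gg0$,
\[
P=[-X\ \ I]^\top P_{22}\,[-X\ \ I],\qquad X=-P_{22}^{-1}P_{21},
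\]
where $X$ is bounded and $C^1$. Inserting this in \eqref{eq:iso} gives $X^\top=X$. We may thus use Proposition \ref{prop:coord} with this $X$.

Given $u$, take $y=0$ and choose the other components of $v$ so that $g_0,\dots,g_r$, $e_1,\dots,e_r$ and $f_1$ vanish. Then $|v|^2_{\cR_0(P)}=\beta^{-2}|R_Xu|^2$ by \eqref{eq:f2}. Since $\cR_0(P)\gg0$ and $|v|\ge|u|$, the inverse $R_X^{-1}$ exists and is bounded.

Finally, take $y=\col(x,Xx)$ and $v=Ky$. Here $Py=0$ and $y^\top\dot Py=0$, so \eqref{eq:square} reads $\sum_k|e_k|^2_{P_{22}}+|\rho|^2=0$. Hence $\rho=0$ and $e_1=\dots=e_r=0$. By \eqref{eq:stat},
\[
0=\mu_0=\beta^2[-X\ \ I]^\top P_{22}e_0,
\]
so $e_0=0$ as well. Now \eqref{eq:f2} gives $u=F_Xx$, and \eqref{eq:f1} gives $(M_X+S_X^\top F_X)x=0$. Thus $X$ solves \eqref{eq:sgtrde}. These relations also show that $\col(x,Xx)$ follows the closed loop of $K$ whenever $x$ follows that of $F_X$. The closed loop of $F_X$ is therefore stable.
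\end{proof}

\subsection{Kleinman Steps for the Equations with Definite-Sign Quadratic Term}

The next lemma is the usual monotonicity argument \cite{Kle68,Damm04,DMS13}. We include the proof because its identities are needed later.

\begin{lemma}\label{lem:klein}
\begin{itemize}
\item[(i)] For $0<\eta\le1$, $P_\eta$ exists, $\eta I\preceq P_\eta\preceq I$, $\cR_\eta(P_\eta)\succeq\eta I$ and $|\cK_\eta(P_\eta)|\le2/\eta$.
\item[(ii)] Let $0\le\eta\le1$ and suppose that $P_\eta$ exists. Let $\hat K$ be stabilizing and $\hat P=\cP_\eta(\hat K)$. Then $K^+=\cK_\eta(\hat P)$ is a well-defined stabilizing gain, and $P_\eta\preceq\cP_\eta(K^+)\preceq\hat P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat K$ be stabilizing, $\hat P=\cP_\eta(\hat K)$ and $\hat\cR=\cR_\eta(\hat P)$. If $\hat\cR\gg0$, completing the square gives
\begin{equation}\label{eq:star}
\cI[\hat P](y,v)+|\by|^2_{\cQ_\eta}=|v-K^+y|^2_{\hat\cR}-|y|_G^2,\qquad G=(\hat K-K^+)^\top\hat\cR(\hat K-K^+),
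\end{equation}
because the left side vanishes at $v=\hat Ky$.

(i) Here $\hat P\succeq0$ and $\hat\cR\succeq\eta I$. By \eqref{eq:star}, $\cI[\hat P](y,K^+y)\le-\eta|y|^2$, so $K^+$ is stabilizing. Integrating \eqref{eq:star} along its closed loop gives $\cP_\eta(K^+)\preceq\hat P$. Repeating this step from $-E_0^\top$ produces a nonincreasing sequence between $0$ and $I$. Its gains are bounded by $2/\eta$, so its derivatives are uniformly bounded. It therefore converges locally uniformly, and by the integral form of \eqref{eq:lyap} the limit $P\succeq0$ solves \eqref{eq:def}. The limit is stabilizing because $\cI[P](y,\cK_\eta(P)y)\le-\eta|y|^2$. The stated bounds follow from $\eta\cQ_1\preceq\cQ_\eta\preceq\cQ_1$, $P_1=I$ and $|\cS_\eta(P_\eta)|\le2$.

(ii) Write $K=\cK_\eta(P_\eta)$, $\cR=\cR_\eta(P_\eta)$ and $\Delta=\hat P-P_\eta$. By \eqref{eq:value}, $\Delta\succeq0$, so $\hat\cR\succeq\cR\gg0$. Subtracting \eqref{eq:square} from \eqref{eq:star} gives
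\begin{equation}\label{eq:delta}
\cI[\Delta](y,v)=|v-K^+y|^2_{\hat\cR}-|y|^2_G-|v-Ky|^2_{\cR}.
\end{equation}
Along the closed loop of $K^+$, It\^o's formula on finite intervals yields
\begin{equation}\label{eq:l2}
\|(K^+-K)y\|^2_{\cR}\le y_0^\top\Delta(t)y_0 .
\end{equation}
This loop is the stable loop of $K$ with the added terms $E_k(K^+-K)y$. By \eqref{eq:input} its energy constant is finite, so $K^+$ is stabilizing. The two inequalities follow from \eqref{eq:value} and \eqref{eq:star}.
\end{proof}

For the rest of this subsection fix $\eta\in[2^{-\ell},1]$, and write $P=P_\eta$, $K=\cK_\eta(P)$, $\cR=\cR_\eta(P)$ and $\cQ=\cQ_\eta$. For a gain $D$ define
\[
[D]=\sup\bigl\{\|Dy\|_{\cR}:\ y\text{ follows the closed loop of }K\text{ from }(t,y_0),\ t\ge0,\ |y_0|_{P(t)}=1\bigr\}.
\]
This number is finite, and it tests $D$ only on optimal trajectories. The next lemma shows that it controls $D$ on all trajectories with a loss of only $\Lambda=\min\{4n,2\ell\}$. The two bounds are analogues of Glover's comparison of the $H_\infty$ and Hankel norms \cite{Glo84} and of the logarithmic bound for triangular truncation \cite{KP70}.

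\begin{lemma}\label{lem:embed}
Every gain $D$ and every trajectory $\by$ satisfy $\|Dy\|_{\cR}\le\Lambda\,[D]\,\|\by\|_{\cQ}$.
\end{lemma}

\begin{proof}
Let $W$ be the bounded solution of $\dot W+\cL_KW+D^\top\cR D=0$, so that $0\preceq W\preceq[D]^2P$. If $[D]=0$, then $W=0$ and $D=0$. By scaling we may thus assume $[D]=1$, and then $W\preceq P\preceq I$. Put $\omega=v-Ky$ and
\[
J=\|\by\|^2_{\cQ}=|y_0|^2_{P(t)}+\|\omega\|^2_{\cR}.
\]
For all $a,b\in\R^{2n}$, \eqref{eq:square} and the equation for $W$ give
\begin{equation}\label{eq:two}
\cI[P](a,Ka+\omega)\le|\omega|^2_{\cR},\qquad\cI[W](b,Kb)=-|Db|^2_{\cR}.
\end{equation}

\emph{The bound $4n$.} For $\sigma>0$ let $\Pi=P-P(P+\sigma W)^{-1}P$. Then
\[
y^\top\Pi y=\min_{a+b=y}\bigl(|a|_P^2+\sigma|b|_W^2\bigr),
\]
and the minimum is attained at $b=b_\sigma=(I+\sigma P^{-1}W)^{-1}y$. At the minimizer, $\Pi y=Pa=\sigma Wb$ and $y^\top\dot\Pi y=a^\top\dot Pa+\sigma b^\top\dot Wb$. Split $v=(Ka+\omega)+Kb$, and use this splitting to bound each $v_k^\top\Pi v_k$ from above. We get
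\[
\cI[\Pi](y,v)\le\cI[P](a,Ka+\omega)+\sigma\cI[W](b,Kb)\le|\omega|^2_{\cR}-\sigma|Db_\sigma|^2_{\cR}.
\]
By \eqref{eq:ito} and $\Pi\preceq P$, it follows that $\sigma\|Db_\sigma\|^2_{\cR}\le J$.

Put $N=2n$, $U(\zeta)=\frac{1+\zeta}2I+\frac{1-\zeta}2P^{-1}W$ and $q(\zeta)=\operatorname{adj}(U(\zeta))\,y$, where $\operatorname{adj}$ is the adjugate. Then $q$ is a polynomial in $\zeta$ of degree less than $N$, and $q(1)=y$. The eigenvalues of $P^{-1}W$ lie in $[0,1]$, so $0<\det U(\zeta)\le1$ for $-1<\zeta<1$. With $\sigma=(1-\zeta)/(1+\zeta)$ we have $q(\zeta)=\frac{2\det U(\zeta)}{1+\zeta}b_\sigma$. Hence
\[
\sqrt{1-\zeta^2}\,\|Dq(\zeta)\|_{\cR}\le2\sqrt\sigma\,\|Db_\sigma\|_{\cR}\le2\sqrt J .
\]
As in the proof of Schur's polynomial inequality, interpolate at the zeros $\zeta_1,\dots,\zeta_N$ of the Chebyshev polynomial $T_N$. We have
\[
q(1)=\sum_{j=1}^N\frac{q(\zeta_j)}{T_N'(\zeta_j)(1-\zeta_j)},\qquad |T_N'(\zeta_j)|=\frac N{\sqrt{1-\zeta_j^2}},\qquad\sum_{j=1}^N\frac1{1-\zeta_j}=\frac{T_N'(1)}{T_N(1)}=N^2 .
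\]
Therefore $\|Dy\|_{\cR}\le2N\sqrt J=4n\sqrt J$.

\emph{The bound $2\ell$.} For $\alpha\ge0$ let $y^\alpha$ solve \eqref{eq:free} from $(t,y_0)$ with the damped control $v^\alpha=Ky^\alpha+\omega-\alpha E_0^\top y^\alpha$. Thus $y^0=y$. By \eqref{eq:two}, $\cI[P](y^\alpha,v^\alpha)\le|\omega|^2_{\cR}-2\alpha|y^\alpha|^2_P$. Integration over finite intervals gives
\begin{equation}\label{eq:damp}
2\alpha\|y^\alpha\|_P^2\le J .
\end{equation}
In particular, each $\col(y^\alpha,v^\alpha)$ is a trajectory.

The difference $z=y^\alpha-y^{\alpha'}$ starts from $0$ and has control $Kz+E_0^\top(\alpha'y^{\alpha'}-\alpha y^\alpha)$. By \eqref{eq:ito} applied to $W$,
\[
\|Dz\|^2_{\cR}=2\langle z,\alpha'y^{\alpha'}-\alpha y^\alpha\rangle_W .
\]
We use the inequality $\langle z,z'-z\rangle_W\le\frac14\|z'\|_W^2$ in two cases. For $\alpha'=2\alpha>0$, it gives
\[
\|Dz\|^2_{\cR}=2\alpha\langle z,y^{2\alpha}-z\rangle_W\le\tfrac\alpha2\|y^{2\alpha}\|_P^2\le J/8 .
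\]
For $\alpha=0$ and $\alpha'=2^{-\ell-2}\le\eta/4$, since $\|y\|^2\le J/\eta$, it gives
\[
\|Dz\|^2_{\cR}=2\alpha'\langle z,y-z\rangle_W\le\tfrac{\alpha'}2\|y\|^2\le J/8 .
\]

Next take $\alpha=2^{3\ell+2}\ge4\eta^{-3}$, and write $\omega_k=E_k\omega$. Using $W\preceq P\preceq I$, $\cR\succeq\eta I$ and $\sum_kE_k^\top PE_k\preceq\cR$, we find
\begin{align*}
\cI[W](y^\alpha,v^\alpha)+|Dy^\alpha|^2_{\cR}
&=2(y^\alpha)^\top W(\omega_0-\alpha y^\alpha)+\sum_k\bigl(|E_kKy^\alpha+\omega_k|_W^2-|E_kKy^\alpha|_W^2\bigr)\\
&\le\frac{|\omega|^2_{\cR}}{2\alpha\eta}+|Ky^\alpha|^2+2|\omega|^2_{\cR}.
\end{align*}
By Lemma \ref{lem:klein}(i) and \eqref{eq:damp}, $\|Ky^\alpha\|^2\le4\eta^{-3}\|y^\alpha\|_P^2\le J/2$. So \eqref{eq:ito} yields
\[
\|Dy^\alpha\|^2_{\cR}\le|y_0|^2_{P(t)}+\tfrac{17}8\|\omega\|^2_{\cR}+\tfrac12J\le3J .
\]
Finally, telescope over the damping values $0,2^{-\ell-2},2^{-\ell-1},\dots,2^{3\ell+2}$. There are $4\ell+5$ differences, and $\ell\ge7$, so
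\[
\|Dy\|_{\cR}\le\Bigl(\frac{4\ell+5}{\sqrt8}+\sqrt3\Bigr)\sqrt J\le2\ell\sqrt J .\qedhere
\]
\end{proof}

For a stabilizing gain $\hat K$, define its \emph{relative error} $\delta_\eta(\hat K)$ as the least $\delta\ge0$ such that
\[
\cP_\eta(\hat K)\preceq(1+\delta^2)P_\eta .
\]
In this measure, the region of quadratic convergence depends only on $\Lambda$.

\begin{proposition}\label{prop:newton}
Let $\hat K$ be stabilizing and $\delta=\delta_\eta(\hat K)$.
\begin{itemize}
\item[(i)] If $\delta\le1/(10\Lambda)$, then $K^+=\cK_\eta(\cP_\eta(\hat K))$ satisfies $\delta_\eta(K^+)\le2\Lambda\delta^2$.
\item[(ii)] If $(1-\tau)\eta\le\eta'\le\eta$, then $\delta_{\eta'}(\hat K)\le\bigl(\delta+\tau\sqrt{1+\delta^2}\bigr)/(1-\tau)$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $D=\hat K-K$. Let $\by$ and $\hat\by$ be the closed-loop trajectories of $K$ and $\hat K$ from $(t,y_0)$, where $|y_0|_{P(t)}=1$. By \eqref{eq:value}, $\delta$ is the supremum of $\|D\hat y\|_{\cR}$ over such initial pairs.

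(i) The trajectory $\hat\by-\by$ starts from $0$, and $\|\hat\by-\by\|_{\cQ}=\|D\hat y\|_{\cR}\le\delta$ by \eqref{eq:value}. Lemma \ref{lem:embed} gives $\|D\hat y-Dy\|_{\cR}\le\Lambda[D]\delta$. Taking suprema, we obtain
\begin{equation}\label{eq:compare}
\bigl|\delta-[D]\bigr|\le\Lambda[D]\delta .
\end{equation}
This holds for every stabilizing gain. Under our hypothesis it gives $[D]\le\frac{10}9\delta$ and $\Lambda[D]\le\frac19$.

Put $D^+=K^+-K$ and use the notation of \eqref{eq:delta}. Since $0\preceq\Delta\preceq\delta^2P$, we have $\cR\preceq\hat\cR\preceq(1+\delta^2)\cR$. In terms of $\omega=v-Ky$, the right side of \eqref{eq:delta} is
\[
|\omega-D^+y|^2_{\hat\cR}-|(D-D^+)y|^2_{\hat\cR}-|\omega|^2_{\cR}.
\]
Let $\bz$ be the trajectory from $(t,0)$ with state $z$ and control $Kz+D^+y$. It is square integrable by \eqref{eq:input}, and $\|\bz\|_{\cQ}=\|D^+y\|_{\cR}$. Polarize \eqref{eq:ito} for $\Delta$ between $\by$ and $\bz$. The boundary term is zero, so
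\[
\|D^+y\|^2_{\hat\cR}=\langle Dy,D^+z\rangle_{\hat\cR}+\langle D^+y,Dz\rangle_{\hat\cR}-\langle Dy,Dz\rangle_{\hat\cR}.
\]
On the right, bound the factors containing $y$ by the definition of $[\,\cdot\,]$, and those containing $z$ by Lemma \ref{lem:embed}. Cancelling $\|D^+y\|_{\cR}$ and taking the supremum gives
\[
[D^+]\le(1+\delta^2)\Lambda\bigl(2[D][D^+]+[D]^2\bigr).
\]
Since $\Lambda\ge4$, we have $1+\delta^2\le1.001$. The bounds on $[D]$ now give $[D^+]\le1.6\Lambda\delta^2$, and so $\Lambda[D^+]\le0.016$. The gain $K^+$ is stabilizing by Lemma \ref{lem:klein}. Applying \eqref{eq:compare} to it yields
\[
\delta_\eta(K^+)\le\frac{[D^+]}{1-\Lambda[D^+]}\le2\Lambda\delta^2 .
\]

(ii) Put $\cQ'=\cQ_{\eta'}=\frac{\eta'}\eta\cQ+(1-\frac{\eta'}\eta)\cQ_0$. Then $(1-\tau)\cQ\preceq\cQ'\preceq\cQ$, and hence $P_{\eta'}\succeq(1-\tau)P$. Let $\by'$ be the optimal trajectory for $\eta'$ from $(t,y_0)$, and now let $\bz=\hat\by-\by'$. The polarized form of \eqref{eq:value} gives $\langle\by',\bz\rangle_{\cQ'}=0$ and $|\langle\hat\by,\bz\rangle_{\cQ}|\le\delta\|\bz\|_{\cQ}$. Since $0\preceq\cQ-\cQ'\preceq\tau\cQ$,
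\[
\|\bz\|^2_{\cQ'}=\langle\hat\by,\bz\rangle_{\cQ'}\le\bigl(\delta+\tau\|\hat\by\|_{\cQ}\bigr)\|\bz\|_{\cQ}\le\frac{\delta+\tau\sqrt{1+\delta^2}}{\sqrt{1-\tau}}\,\|\bz\|_{\cQ'} .
\]
The claim follows, because $\|\bz\|^2_{\cQ'}=y_0^\top\bigl(\cP_{\eta'}(\hat K)-P_{\eta'}\bigr)(t)\,y_0$ and $y_0^\top P_{\eta'}(t)y_0\ge1-\tau$.
\end{proof}

\subsection{Convergence Analysis of the Iteration}

\begin{lemma}\label{lem:path}
For all bounded continuous coefficients, steps $0,\dots,H-1$ of \eqref{eq:alg} are well defined, and
\[
P^{(H-1)}\preceq P_{2^{-\ell}}+2^{-\ell}I .
\]
\end{lemma}

\begin{proof}
The steps are well defined by Lemma \ref{lem:klein}. We show by induction that $\delta_h:=\delta_{\eta_h}(K^{(h)})\le1/(10\Lambda)$ for $h<H$. First, $\delta_0=0$. If the bound holds at $h$, Proposition \ref{prop:newton}(i) gives
\[
\delta_{\eta_h}(K^{(h+1)})\le\delta_h/5\le1/(50\Lambda).
\]
If $h+1<H$, then $(1-\tau)\eta_h\le\eta_{h+1}\le\eta_h$ with $\tau=1/(20\Lambda)\le1/80$. Part (ii) gives $\delta_{h+1}\le0.072/\Lambda$, which completes the induction.

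For $14\Lambda\ell\le h<H$ we have $(1-\tau)^h\le e^{-0.7\ell}<2^{-\ell}$, so $\eta_h=2^{-\ell}$. In this range $\delta_h$ shrinks by a factor of at least $5$ at each of $6\Lambda\ell-1\ge\ell$ steps. Thus $\delta_{H-1}^2\le2^{-\ell}$, and the claim follows from $P_{2^{-\ell}}\preceq I$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume that the coefficients are bounded and continuous, and that \eqref{eq:sgtrde} has a stabilizing solution $\tilde X$ with condition number $\kappa$. Let $\ell\ge7$ be any integer, so that $H=40\ell\min\{2n,\ell\}$. Then:
\begin{enumerate}
\item The sequences $K^{(h)}$, $P^{(h)}$ and $X^{(h)}$ are well defined, every $K^{(h)}$ is stabilizing, and
\[
I=P^{(0)}\succeq P^{(1)}\succeq P^{(2)}\succeq\dots\succeq\tilde P .
\]
\item $P^{(h)}\to\tilde P$ and $X^{(h)}\to\tilde X$ uniformly on $[0,\infty)$. For $h\ge H$,
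\[
\|P^{(h+1)}-\tilde P\|_\infty\le\kappa^C\|P^{(h)}-\tilde P\|_\infty^2 .
\]
\item For every $j\ge0$,
\[
\|X^{(H+j)}-\tilde X\|_\infty\le\bigl(\kappa^C2^{-\ell}\bigr)^{2^j}.
\]
\end{enumerate}
If the coefficients are $\theta$-periodic, then so are all the iterates and $\tilde X$.
\end{theorem}

\begin{proof}
i. By Theorem \ref{thm:reduction}, $P_0=\tilde P$ exists, so Lemma \ref{lem:klein}(ii) applies at every step. Since $\eta_h$ is nonincreasing,
\[
\tilde P\preceq P_{\eta_{h+1}}\preceq P^{(h+1)}\preceq\cP_{\eta_h}(K^{(h+1)})\preceq P^{(h)} .
\]
In particular $P^{(h)}_{22}\succeq\tilde P_{22}\gg0$, so $X^{(h)}$ is defined. This proves statement 1.

Put $\Delta^{(h)}=P^{(h)}-\tilde P$, so that $0\preceq\Delta^{(h)}\preceq I$. We have $P^{(h)}_{21}+P^{(h)}_{22}\tilde X=\Delta^{(h)}_{21}+\Delta^{(h)}_{22}\tilde X$. By \eqref{eq:bounds},
\begin{equation}\label{eq:e1}
\|X^{(h)}-\tilde X\|_\infty\lesssim\|\Delta^{(h)}\|_\infty .
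\end{equation}

ii. Let $h\ge H$. The definition of $\cK_0$ gives
\[
K^{(h+1)}-\tilde K=-\cR_0(P^{(h)})^{-1}\Bigl(E_0^\top\Delta^{(h)}+\sum_kE_k^\top\Delta^{(h)}E_k\tilde K\Bigr).
\]
Since $\cR_0(P^{(h)})\succeq\tilde\cR$, it follows that $\|K^{(h+1)}-\tilde K\|_\infty\lesssim\|\Delta^{(h)}\|_\infty\le1$. By \eqref{eq:l2}, \eqref{eq:input} and Theorem \ref{thm:reduction}, the closed loop of $K^{(h+1)}$ has energy constant $\lesssim1$. Along that loop, \eqref{eq:value} gives $y_0^\top\Delta^{(h+1)}(t)y_0=\|(K^{(h+1)}-\tilde K)y\|^2_{\tilde\cR}$. As $\tilde\cR\preceq2I$, we obtain
\begin{equation}\label{eq:e2}
\|\Delta^{(h+1)}\|_\infty\lesssim\|\Delta^{(h)}\|_\infty^2\qquad(h\ge H).
\end{equation}

iii. For $\eta>0$ we have $P_\eta\preceq\cP_\eta(\tilde K)$ and $\cQ_\eta\preceq\cQ_0+\eta I$. The bounds on $\tilde K$ and its energy constant therefore give $\|P_\eta-\tilde P\|_\infty\lesssim\eta$. By Lemma \ref{lem:path} and $P^{(H)}\preceq P^{(H-1)}$,
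\begin{equation}\label{eq:e3}
\|\Delta^{(H)}\|_\infty\lesssim2^{-\ell}.
\end{equation}
Let $\kappa^c$ be a common factor in \eqref{eq:e1}--\eqref{eq:e3}, and put $a_j=\kappa^c\|\Delta^{(H+j)}\|_\infty$. Then
\[
a_0\le\kappa^{2c}2^{-\ell},\qquad a_{j+1}\le a_j^2,\qquad\|X^{(H+j)}-\tilde X\|_\infty\le a_j .
\]
With $C=2c$, this proves statement 3 and the inequality in statement 2.

iv. It remains to prove uniform convergence for every $\ell$, including values for which statement 3 gives no decay. For $h\ge H$ let $G_h$ be the matrix $G$ of \eqref{eq:star} with $\hat K=K^{(h)}$ and $\eta=0$. Integrate \eqref{eq:delta} along the closed loop of $\tilde K$, and sum over an orthonormal basis of initial states. This gives
\begin{equation}\label{eq:g1}
\Tr\Delta^{(h)}(t)\le c_1\int_t^\infty e^{-\gamma(s-t)}\Tr G_h(s)\,ds,
\end{equation}
with $c_1,\gamma>0$ independent of $h$ and $t$. Treating \eqref{eq:star} in the same way along the closed loop of $K^{(h+1)}$ gives
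\[
\Tr\bigl(P^{(h)}-P^{(h+1)}\bigr)(t)=\int_t^\infty\Tr\bigl(G_h(s)V_h(s,t)\bigr)\,ds .
\]
Here $V_h(\cdot,t)$ solves the linear second-moment equation of that loop with $V_h(t,t)=I$.

By step ii, the gains $K^{(h+1)}$ are bounded uniformly in $h$. Hence there is $s_0>0$, independent of $h$ and $t$, such that $V_h(s,t)\succeq\frac12I$ for $t\le s\le t+s_0$. Summing over $h$ yields
\[
\int_t^{t+s_0}\sum_{h\ge H}\Tr G_h(s)\,ds\le2\Tr P^{(H)}(t)\le4n\qquad(t\ge0).
\]
By \eqref{eq:g1}, $\sum_{h\ge H}\Tr\Delta^{(h)}(t)\le c_2$ with $c_2$ independent of $t$. The terms are nonincreasing in $h$, so $\|\Delta^{(h)}\|_\infty\le c_2/(h-H+1)\to0$. Together with \eqref{eq:e1}, this completes statement 2.

For periodic coefficients, each step of \eqref{eq:alg} preserves periodicity, and so does the limit.
\end{proof}

The choice $\ell=\max\{7,\lceil C\log_2\kappa\rceil+1\}$ gives error at most $2^{-2^j}$ at step $H+j$. Restarts remove the need to know $\kappa$ or $C$.

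\begin{corollary}\label{cor:count}
Under the assumptions of Theorem \ref{thm:main}, run the algorithm with $\ell=8,16,32,\dots$ in turn, and let each run stop with the output $X^{(2H)}$. Let $0<\varepsilon<1/4$. After a total of
\[
O\bigl(\min\{n,\log\kappa\}\log\kappa+\log\log(1/\varepsilon)\bigr)
\]
Lyapunov equations \eqref{eq:lyap}, the latest output and all later outputs are within $\varepsilon$ of $\tilde X$ in the sup norm. The implied constant is absolute.
\end{corollary}

\begin{proof}
A run with $\ell\ge C\log_2\kappa+1$ and $H\ge\log_2\log_2(1/\varepsilon)$ has error at most $2^{-2^H}\le\varepsilon$. From one run to the next, $H$ grows by a factor between $2$ and $4$. So the first such run has $H$ of the stated order, and the runs up to and including it use $O(H)$ equations in total.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples are solved in closed form. The first lies outside all three hypotheses of \cite{Wang25}. The second satisfies them and separates the iteration counts.

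\begin{example}
Let $n=r=2$, $m_1=m_2=1$ and $\Sigma=\diag(-1,1)$. Take
\[
A_0=B_0=I,\qquad A_1=\sin t\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_2=\tfrac12I,\qquad M=(8+4\sin^2t)\,\Sigma,
\]
and $A_2=B_1=L=R=0$. For $X=4\Sigma$ we have $R_X=\Sigma$, $S_X=4\Sigma$ and $F_X=-4I$. Substitution shows that \eqref{eq:sgtrde} and \eqref{eq:sign} hold. The closed loop satisfies $\frac d{dt}\E|x|^2=(\sin^2t-2)\,\E|x|^2$. Thus $X$ is stabilizing, and Theorem \ref{thm:main} applies.

Here $R_{22}=0$, $R$ is not invertible, and $M$ is indefinite. Neither player can stabilize the system alone, since $u_i=0$ gives $\E x_i(t)=e^tx_i(0)$. The iteration of \cite{Wang25} cannot start, because its first step uses $R^{-1}$.
\end{example}

\begin{example}
Let $n=m_1=m_2=1$ with no noise. For $b\ge1$ take
\[
A_0=-\tfrac12,\qquad B_0=[\,b\ \ b\,],\qquad M=1,\qquad L=0,\qquad R=\diag(-1,1).
\]
Equation \eqref{eq:sgtrde} becomes $\dot X-X+1=0$. Its stabilizing solution is $\tilde X=1$, and $\kappa=2+\sqrt{2b^2+1/4}$. Conditions (W1) and (W3) clearly hold. Condition (W2) holds with the feedback $u_2=-bx$: the maximizer's equation $\dot Y-(1+2b^2)Y+1+b^2+b^2Y^2=0$ has the stabilizing solution $Y=1$.

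The dual-layer iteration of \cite{Wang25}, which here coincides with that of \cite{LFAR08}, is
\[
X_0=0,\qquad X_{h+1}=X_h+Z_h,\qquad b^2Z_h^2+Z_h=1-X_h,\quad Z_h\ge0 .
\]
Hence $Z_h\le1/b$, and reaching error $1/2$ requires at least $b/2$ definite Riccati equations. This number is proportional to $\kappa$. By Corollary \ref{cor:count}, the restarted iteration reaches error $\varepsilon$ after $O(\log\kappa+\log\log(1/\varepsilon))$ Lyapunov equations.
\end{example}

\end{document}
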